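# GEODESIC CONVEXIFIABILITY OF POLYNOMIAL OPTIMIZATION PROBLEMS IS UNDECIDABLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask which optimization problems on $\mathbb R^n$ become convex under some complete smooth Riemannian metric. We prove that no algorithm decides this, even for one polynomial objective of fixed (large) degree in a fixed (large) number of variables. The same is true of convexity after a smooth change of variables onto a convex open set. For coercive polynomials, the question is decidable when there is one objective and undecidable for a sufficiently large fixed number of objectives. Convexity is meant in the usual, nonstrict sense.

*2020 Mathematics Subject Classification.* 90C26 · 90C29 · 53C20 · 03D35.

*Key words and phrases.* Geodesic convexity; hidden convexity; multiobjective optimization; Riemannian manifolds; undecidability.

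## 1. Introduction

One reason for doing optimization on Riemannian manifolds is that a nonconvex problem may become convex when the metric is changed. This idea is developed in the books of Udrişte [13] and Rapcsák [11], and further examples are given in [5]. It also motivates Riemannian methods for multiobjective problems, where a single metric must serve all the objectives. The nonmonotone quasi-Newton method of Li and Krishan Lal [9], which works with positive definite approximations of every Riemannian Hessian, is an example. It is therefore natural to ask which problems admit such a metric.

Several partial answers are known. Convex functions restrict the topology of a complete manifold [8]. Wang and Ye [14] gave criteria for the existence of a convexifying metric or connection and deduced sparseness results. Boumal, Criscitiello and Rebjock [4, Theorem 1.10] proved that smooth, globally Polyak–Łojasiewicz functions on complete contractible manifolds are convex for some complete metric. In the Euclidean metric, convexity of a polynomial is NP-hard to test [1], but it is decidable by Tarski's theorem [12], as is every comparison of its infimum with a rational number. To our knowledge, decidability has not been settled when the metric is free.

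In this paper, we show that no effective characterization exists. Recognizing that a polynomial problem is convex in some metric is thus strictly harder than solving it globally. There are three results.

First, we construct a family of polynomials $f_\tau$ with the following alternative. Either $f_\tau$ is convex for a complete metric of curvature $-1$, or it is not even quasiconvex for any $C^1$ metric. No algorithm can tell which case occurs (Theorem 5.3 and Corollary 5.4).

Second, for a single coercive polynomial, we give a necessary and sufficient condition for the existence of a complete smooth convexifying metric, and this condition is decidable (Theorem 6.1).

Third, for a large fixed number of coercive polynomial objectives, the existence of a common smooth convexifying metric is again undecidable (Theorem 6.2). Multiobjective problems therefore differ in kind from scalar ones.

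The mechanism is that a null direction of a semidefinite Hessian imposes an equation on the Levi-Civita connection. We place such directions so that the metric has to solve a prescribed system of linear partial differential equations. The examples consequently have degenerate Hessians, and we do not treat the variant in which all Hessians must be positive definite. We make no attempt to minimize the dimension, the degree or the number of objectives.

Section 2 contains the geometric preliminaries. Section 3 encodes Diophantine equations in differential systems, and Section 4 encodes such systems in one polynomial. Section 5 proves undecidability for one objective, and Section 6 treats coercive problems.

## 2. Preliminaries from Riemannian geometry

Smooth means $C^\infty$. Let $g$ be a $C^1$ Riemannian metric on $\mathbb R^n$, and let $\Gamma$ be the symmetric bilinear map given by its Christoffel symbols. Then

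$$\operatorname{Hess}_g f(v,v')=\partial^2f(v,v')-df(\Gamma(v,v')).\tag{2.1}$$

A smooth function $f$ is *convex* for $g$ if it is convex along all geodesics, that is, if $\operatorname{Hess}_g f\succeq0$. It is *quasiconvex* if its maximum on every geodesic segment is attained at an endpoint. Either property implies

$$\operatorname{Hess}_g f\succeq0\quad\text{on }\ker df.\tag{2.2}$$

**Definition 2.1.** A map $F=(f_1,\dots,f_m):\mathbb R^n\to\mathbb R^m$ is *convexifiable* if all the $f_i$ are convex for one complete smooth metric on $\mathbb R^n$. A function $f$ is *coercive* if $f(x)\to\infty$ as $|x|\to\infty$.

**Lemma 2.2.** Let $\nabla$ be a connection preserving a $C^r$ metric on a vector bundle, where $1\le r\le\infty$. Suppose that pointwise independent smooth sections $e_0,\dots,e_N$ satisfy

$$\nabla e_a=\sigma e_a\quad(a\ge1),\qquad \nabla e_0=\sigma e_0+\sum_{a\ge1}\alpha_ae_a$$

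for some 1-forms $\sigma,\alpha_a$. Then $\alpha_a=du_a$ for some $C^r$ functions $u_a$.

*Proof.* The span of $e_1,\dots,e_N$ is parallel, so the orthogonal projection onto it commutes with $\nabla$. Write the projection of $e_0$ as $\sum u_ae_a$. Differentiating gives $du_a+\sigma u_a=\sigma u_a+\alpha_a$. □

We regard hyperbolic space $\mathbb H^n$ as the upper unit hyperboloid in Minkowski space $\mathbb R^{1,n}$. Its unit speed geodesics satisfy $\ddot Y=Y$. Each point can be written uniquely as

$$Y=(\sqrt a\,q,\,z),\qquad q\in\mathbb H^k,\quad z\in\mathbb R^{n-k},\quad a=1+|z|^2.$$

In these coordinates the metric is the warped product $g_{\mathbb H^{n-k}}+a\,g_{\mathbb H^k}$, and $a\dot q$ is parallel along $q$ for every geodesic; see [2]. Since $a$ is the squared hyperbolic cosine of a distance function, $|\dot a|\le2a$ at unit speed. Hence unit speed geodesics satisfy

$$\ddot z=z,\qquad|\dot q|\le1,\qquad|\nabla_{\dot q}\dot q|\le2.\tag{2.3}$$

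**Lemma 2.3.** For every continuous $\varepsilon:\mathbb R^k\to(0,\infty)$, there is a diffeomorphism $\Phi:\mathbb H^k\to\mathbb R^k$ such that $|d\Phi|+|\nabla d\Phi|\le\varepsilon\circ\Phi$.

*Proof.* Use polar coordinates $(r,\vartheta)$ on $\mathbb H^k$. For $R\ge1$, the map $\Phi_R=\tanh(r/R)\,\vartheta$ is smooth and satisfies

$$|d\Phi_R|+|\nabla d\Phi_R|\le C/\max\{R,r\}.$$

For $r\le1$ this holds because $\Phi_R$ is a fixed smooth map evaluated at $r\vartheta/R$. For $r\ge1$ it holds because $dr$ and $\nabla dr$ are bounded, while $d\vartheta$ and $\nabla d\vartheta$ are $O(e^{-r})$.

Take $R_1\ge1$ and $R_{i+1}\ge2R_i$, and put $\Phi=\sum_{i\ge1}\Phi_{R_i}$. The series converges locally with all derivatives. Its radial profile has positive derivative and is unbounded, so $\Phi$ is a diffeomorphism.

Given $r$, let $i\ge1$ be the least index with $r<R_{i+1}$. Then $|\Phi|\le i+2$ and $|d\Phi|+|\nabla d\Phi|\le C(i+1)/R_i$. It suffices to choose $R_i\ge C(i+1)/\min_{|x|\le i+2}\varepsilon(x)$. □

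## 3. Auxiliary results

We use the negative solution of Hilbert's tenth problem.

**Theorem 3.1** (Davis, Putnam, Robinson and Matiyasevich; see [10]). There are a set $\mathcal H\subset\mathbb N$, whose complement is not recursively enumerable, and a polynomial $P_0\in\mathbb Z[\tau,y_1,\dots,y_d]$ such that, for $\tau\in\mathbb N$, the equation $P_0(\tau,y)=0$ is solvable in $\mathbb N^d$ exactly when $\tau\in\mathcal H$.

Replace each unknown by a sum of four squares and add a dummy unknown $y_1$. We may then assume that solvability in $\mathbb Z^d$, and solvability in $\mathbb N^d$ with $y_1\ge1$, are both equivalent to $\tau\in\mathcal H$.

**Definition 3.2.** A *system* on $\mathbb R^k$ is a finite list of conditions

$$E_j(\lambda):=\sum_{a,l}c_{jal}\,\partial_l\lambda_a-c_j=0\quad\text{on }\{p_j=0\},\tag{3.1}$$

where $c_{jal},c_j$ are polynomials and $p_j$ is a polynomial map, possibly zero. A *solution* is a $C^1$ map $\lambda$ satisfying (3.1). A *strong solution* is a smooth map $\lambda$ with $E_j(\lambda)=O(|p_j|)$ on every compact set. A system is *Pfaffian* if it has the form

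$$b_j\cdot du=d\beta_j\quad\text{at every point of }\{p_j=0\},\tag{3.2}$$

with polynomial data $b_j,\beta_j,p_j$. Here (3.2) is an equality of covectors on the whole of $\mathbb R^k$.

**Lemma 3.3.** Given (3.1), add a variable $x_0$ and consider the Pfaffian system

$$du_a+\sum_{l=0}^kx_l\,du_{al}=0\ \text{ everywhere},\qquad\sum_a\sum_{l=1}^kc_{jal}\,du_{al}=d(x_0c_j)\ \text{ on }\{(x_0,p_j)=0\}.\tag{3.3}$$

(i) A $C^r$ solution of (3.3) on an open set gives a $C^r$ solution of (3.1) on its slice $x_0=0$.

(ii) A strong solution of (3.1) gives a strong solution of (3.3).

*Proof.* (i) Put $U_a=u_a+\sum_lx_lu_{al}$. The first equation says that $dU_a=\sum_lu_{al}\,dx_l$. Thus $U_a$ is $C^2$ and $\partial_0u_{al}=\partial_lu_{a0}$. The $dx_0$-component of the second equation is then (3.1) for $\lambda_a=u_{a0}|_{x_0=0}$.

(ii) Fix a compactly supported smooth function $\chi$ equal to $1$ near $0$, and put

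$$U_a=x_0\chi(x_0)\lambda_a,\qquad u_{al}=\partial_lU_a,\qquad u_a=U_a-\sum_{l=0}^kx_lu_{al}.\tag{3.4}$$

The first equation holds identically. The residual of the second is $E_j(\lambda)\,dx_0+O(|x_0|)$. □

**Lemma 3.4.** For every $P\in\mathbb Z[\tau,y_1,\dots,y_d]$ there is a Pfaffian system, with data that are integer polynomials in $(\tau,x)$, such that the following holds for each $\tau\in\mathbb R$. If $P(\tau,\cdot)$ has a zero in $\mathbb Z^d$, the system has no solution. Otherwise it has a strong solution.

*Proof.* By Lemma 3.3, it suffices to find a system (3.1) with these properties. Use variables $(y,\eta,\omega)\in\mathbb R^d\times\mathbb C\times\mathbb C^d$, and put $\zeta_j=1+(\eta-1)\omega_j$. Let $X$ be the real polynomial vector field given by

$$Xy=0,\qquad X\eta=i|\eta-1|^2\eta,\qquad X\omega_j=i(\bar\eta-1)(y_j\zeta_j-\eta\omega_j).$$

Then $X\zeta_j=i|\eta-1|^2y_j\zeta_j$. The system has one real unknown $\psi$:

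$$X\psi=|\eta-1|^2\quad\text{on }\{p=0\},\qquad p=\big(P(\tau,y),\,1-|\eta|^2\big).\tag{3.5}$$

Suppose that $y\in\mathbb Z^d$ and $P(\tau,y)=0$. Setting $\eta=e^{i\vartheta}$ and $\omega_j=(\eta^{y_j}-1)/(\eta-1)$, which is a Laurent polynomial in $\eta$, defines a smooth closed curve $\gamma(\vartheta)$ in $\{p=0\}$. Along it, $X=|\eta-1|^2\gamma'$. A solution would satisfy $(\psi\circ\gamma)'=1$ on $(0,2\pi)$, which is impossible on a closed curve.

Suppose now that there is no integer zero. For $y\notin\mathbb Z^d$ and $\eta\notin[0,\infty)$, put $\vartheta=\arg\eta\in(0,2\pi)$ and $\rho_j=\zeta_je^{-iy_j\vartheta}$. Then $X\vartheta=|\eta-1|^2$ and $X\rho_j=0$. Choose a smooth $\chi:\mathbb R\to\mathbb R$ equal to $0$ near $0$ and to $1$ near $1$. The function

$$\psi=\vartheta-2\pi\chi\left(\frac{\sum_j|\rho_j-1|^2}{\sum_j|e^{-2\pi iy_j}-1|^2}\right)$$

satisfies $X\psi=|\eta-1|^2$.

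Near a point with $\eta=1$ and $y\notin\mathbb Z^d$, every $\zeta_j$ is close to $1$. There $\psi=\vartheta$ for $\operatorname{Im}\eta>0$ and $\psi=\vartheta-2\pi$ for $\operatorname{Im}\eta<0$. So $\psi$ is the principal argument of $\eta$, and it extends smoothly. We obtain a smooth solution of $X\psi=|\eta-1|^2$ on a neighborhood of the closed set $\{p=0\}$. Multiplying it by a cutoff equal to $1$ near that set gives a strong solution. □

For coercive problems we need a system whose solutions are uniformly bounded. We use the idea of Denef and Lipshitz [6] of substituting Euler operators into a Diophantine polynomial.

**Lemma 3.5.** There are Pfaffian systems (3.2), computable from $\tau\in\mathbb N$, of fixed size and bounded degree and with uniformly bounded rational coefficients, together with an open ball $B$ and a constant $C$, such that:

(i) if $\tau\in\mathcal H$, there is no smooth solution on $B$;

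(ii) if $\tau\notin\mathcal H$, there is a smooth $u$ supported in $B$ such that $\|u\|_{C^2}\le C$ and $|b_j\cdot du-d\beta_j|\le C(1+|x|)^C|p_j|$ everywhere.

*Proof.* Write $P_0=\sum_{|\alpha|\le r}P_\alpha(\tau)y^\alpha$. Use variables $(x,s,s')\in\mathbb R^d\times\mathbb R^2$. Let $Z$ be the sphere $|x|^2+s^2+s'^2=4$, and put $\mathcal E_l=x_l\partial_l$. For unknowns $\lambda_\alpha$, $|\alpha|\le r$, impose

$$\begin{aligned}
&\partial_{s'}\lambda_\alpha=0,\quad\partial_s\lambda_0=0,\quad\partial_s\lambda_{\alpha+e_l}=(|\alpha|+1)\mathcal E_l\lambda_\alpha&&\text{on }Z,\\
&\partial_l\lambda_\alpha=0\quad(\alpha\ne0,\ 1\le l\le d)&&\text{on }Z\cap\{s=0\},\\
&\textstyle\prod_l(3-x_l)\sum_\alpha P_\alpha(\tau)\,\partial_1\lambda_\alpha=1&&\text{on }Z\cap\{s=1\}.
\end{aligned}$$

The equation for $\lambda_{\alpha+e_l}$ is imposed when $|\alpha|<r$, and the maps $p_j$ list the displayed defining equations of these sets. Divide the last equation by a power of $1+\tau^2$ so that its coefficients are bounded, and apply Lemma 3.3. Let $B$ be a large ball about the origin.

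(i) Restrict a smooth solution $\lambda$ to the hemisphere $s'>0$, with coordinates $(x,s)$. Since $\partial_{s'}\lambda=0$ on $Z$, the restriction satisfies the remaining equations. Thus $\lambda_0=\psi(x)$, and induction gives $\lambda_\alpha=s^{|\alpha|}\mathcal E^\alpha\psi+\text{const}$. Hence, near $x=0$,

$$\partial_1P_0(\tau,\mathcal E)\psi=\prod_l(3-x_l)^{-1}.$$

The Taylor coefficients of $\psi$ therefore satisfy

$$y_1P_0(\tau,y)\,\psi_y=3^{\,1-d-(y_1+\dots+y_d)}\qquad(y\in\mathbb N^d,\ y_1\ge1).\tag{3.6}$$

This is impossible if $\tau\in\mathcal H$.

(ii) Define $\psi_y$ by (3.6), with $\psi_y=0$ when $y_1=0$. Since $|P_0(\tau,y)|\ge1$, the series $\psi=\sum\psi_yx^y$ converges for $|x|<3$, and each of its derivatives is bounded on $|x|\le5/2$ independently of $\tau$.

Multiply $\lambda_\alpha=s^{|\alpha|}\mathcal E^\alpha\psi$ by a fixed cutoff that equals $1$ near $Z$ and is supported in the ball of radius $5/2$. Then define $u$ by (3.4). The first equations of (3.3) hold exactly. The other residuals are $O(|p_j|)$ on a fixed neighborhood of $\{0\}\times Z$, uniformly in $\tau$. Outside that neighborhood they grow at most polynomially, and $|p_j|$ is bounded below. □

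## 4. Construction of the objective function

We now construct polynomials $f(x,z)$ that are convex forms in $z$ with prescribed null directions. Subscripts $x$ and $z$ denote partial differentials.

A *flag* is a triple $(\xi,S,p)$. Here $\xi(x)$ is a nowhere vanishing linear form in $z$, the subspace $S(x)\subset\ker\xi(x)$ is given by a basis, and $p(x)$ is a vector. The form, the basis and the vector are polynomial in $x$ with rational coefficients. We write $L(x)$ for the line $(\ker\xi(x))^\perp$.

**Lemma 4.1.** Let $(\xi_j,S_j,p_j)$ be finitely many flags such that the angles between the lines $L_j(x)$ are bounded below by a positive constant. Then there are an integer polynomial $f(x,z)$, homogeneous of even degree $D\ge4$ in $z$, and a continuous function $c(x)>0$, with the following properties.

(i) For every $x$ and every unit vector $z$ there is an index $j$ such that, for all $e$,

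$$f_{zz}(e,e)\ge c(x)\Big[\operatorname{dist}(e,S_j)^2+\big(\operatorname{dist}(z,L_j)^2+|p_j|^2\big)|e|^2\Big].$$

(ii) If $z\in L_j$ is a unit vector, then $f_z$ is a nonzero multiple of $\xi_j$. If moreover $e\in S_j$, then $f_{zz}(e,\cdot)=O(|p_j|^2|e|)$, locally uniformly in $x$.

In particular, $f>0$ for $z\ne0$.

*Proof.* **Step 1: one flag.** Let $s_j$ be the component of $z$ along $L_j$, let $q_j$ be its orthogonal projection onto $S_j$, and put $\gamma_j=1/(1+|p_j|^2)$. Define

$$\pi_j=s_j^{D-2}\Big(4Ds_j^2-\frac D2\gamma_j|q_j|^2\Big),\qquad G_j=|z|^D+\pi_j.$$

At a unit vector $z\in L_j$, the gradient of $G_j$ is $D(1+4D)z$, and $\partial^2G_j(e,\cdot)=D(1-\gamma_j)\langle e,\cdot\rangle$ for $e\in S_j$. So $G_j$ satisfies (ii) for its own flag.

Drop the index $j$. For a unit vector $z$, put $\rho=\operatorname{dist}(z,L)=(1-s^2)^{1/2}$. We claim that, for large $D$,

$$\partial^2G(e,e)\ge\frac D4\Big[\operatorname{dist}(e,S)^2+(\rho^2+1-\gamma)|e|^2\Big].\tag{4.1}$$

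Both sides are affine in $\gamma\in[0,1]$. The case $\gamma=0$ follows from $\partial^2|z|^D\succeq DI$, so let $\gamma=1$.

If $s^2\le1/2$, then $\|\partial^2\pi\|=O(D^32^{-D/2})$, and (4.1) follows. If $s^2\ge1/2$, then $|q|\le\rho\le|s|$. Writing $\dot s,\dot q$ for the corresponding components of $e$, we get

$$\begin{aligned}
\tfrac12\partial^2\big(s^{D-2}|q|^2\big)(e,e)&\le\tfrac12D^2s^{D-2}\dot s^2+2D|s|^{D-3}\rho\,|\dot s||\dot q|+(1-\rho^2)|\dot q|^2\\
&\le\tfrac52D^2s^{D-2}\dot s^2+(1-\tfrac12\rho^2)|\dot q|^2.
\end{aligned}$$

Since $4D(D-1)\ge\frac52D^2$, it follows that

$$D^{-1}\partial^2G(e,e)\ge|e|^2-(1-\tfrac12\rho^2)|\dot q|^2\ge\tfrac12\big[\operatorname{dist}(e,S)^2+\rho^2|e|^2\big].$$

This proves (4.1).

**Step 2: several flags.** Let $U_j$ be the set of unit vectors for which $L_j$ is a nearest line. By the angle condition, there is a constant $\kappa\in(0,1)$, independent of $x$, such that $s_i^2\le\kappa$ on $U_j$ for $i\ne j$.

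Let $\kappa_{ij}\le\kappa$ be the squared cosine of the angle between $L_i$ and $L_j$. Let $T_{ij}$ be the cubic Taylor polynomial of $t\mapsto t^{D/2-1}$ at $\kappa_{ij}$. Put

$$\pi_{ij}=T_{ij}(s_i^2)\Big(4Ds_i^2-\frac D2\gamma_i|q_i|^2\Big),\qquad h_j=\prod_{i\ne j}\frac{1-s_i^2}{1-\kappa_{ij}},\qquad\chi_j=\big(1-(1-h_j)^4\big)^4.$$

At the unit vectors of $L_j$, the functions $\pi_i-\pi_{ij}$, $\chi_j-1$ and $\chi_i$ (for $i\ne j$) vanish together with their derivatives of order at most three.

The polynomial $T=\sum_j\chi_j\sum_{i\ne j}\pi_{ij}$ is even in $z$. Its degree is bounded independently of $D$, and its coefficients are $O(D^4\kappa^{D/2})$ uniformly in $x$. For large $D$, let $\widehat T$ be its homogenization to degree $D$ by powers of $|z|^2$, and set

$$G=|z|^D+\sum_j\pi_j-\widehat T.$$

The form $G-G_j$ has zero 3-jet at the unit vectors of $L_j$, because it is homogeneous and its restriction to the sphere has this property. Its fourth derivatives on $U_j$ are $O(D^8\kappa^{D/2})$. A shortest spherical arc from $z\in U_j$ to $L_j$ stays in $U_j$, and integrating twice along it gives

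$$\|\partial^2(G-G_j)(z)\|\le CD^8\kappa^{D/2}\operatorname{dist}(z,L_j)^2.$$

For large $D$, this estimate and (4.1) give (i) for $G$. Property (ii) is inherited from the $G_j$.

The coefficients of $G$ are rational functions of $x$ over $\mathbb Q$ with nowhere vanishing denominators. Multiplying by a positive common denominator gives $f$. Finally, take $e=z$ in (i) and use $S_j\perp L_j$ to obtain $D(D-1)f\ge c(x)$ on the unit sphere. □

**Algorithm 1.** (From a Pfaffian system to one objective)

- Take a system (3.2) with rational coefficients, indexed by $j=1,\dots,J$. Name its unknowns $u_4,\dots,u_N$. Introduce coordinates $z=(z_0,\dots,z_N)$ with standard basis $e_0,\dots,e_N$, and put $w=(z_4,\dots,z_N)$.
- Form the *constant flags*. They have $p=0$, and $\xi=z_a$ for $0\le a\le N$ or $\xi=z_a-z_1$ for $a\ne1$. Take $S=\ker\xi$ if $\xi$ involves only $z_0,\dots,z_3$, and $S=\ker\xi\cap\ker z_0$ otherwise.
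- Form the *moving flags* $(\xi_j,S_j,p_j)$, where
$$\xi_j=b_j\cdot w+\beta_jz_0+z_1+\mu\,(1+\beta_j^2+|b_j|^2)(z_2+jz_3),\qquad S_j=\mathbb R(e_0-\beta_je_1).$$
- Return the polynomial $f$ given by Lemma 4.1.

Here $\mu$ is a large integer. The direction of $\xi_j$ is then uniformly close to that of $z_2+jz_3$, so the angle condition holds.

If the data depend polynomially on a parameter $\tau$, we apply Lemma 4.1 with $(\tau,x)$ in place of $x$. Then $f$ is also polynomial in $\tau$, and the next two lemmas apply for every fixed real $\tau$.

## 5. Undecidability for one objective

Let $f$ be the output of Algorithm 1, defined on $\mathbb R^n=\mathbb R^k\times\mathbb R^{N+1}$.

For smooth local sections $z(x)\in L_j(x)$ and $e(x)\in S_j(x)$, with $|z|=1$, we have $f_z(e)=0$. Differentiating in a direction $v\in\mathbb R^k$ and using Lemma 4.1(ii), we obtain

$$f_{xz}(v,e)=-f_z(\partial_ve)+O(|p_j|^2).\tag{5.1}$$

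This holds for both constant and moving flags.

**Lemma 5.1.** If $f$ satisfies (2.2) for some $C^1$ metric on $\mathbb R^n$, then (3.2) has a solution.

*Proof.* Fix $x$, $v\in\mathbb R^k$ and $z\ne0$. Below, derivatives of $f$ are evaluated at $(x,z)$, and $\Gamma^z$ is the $z$-component of $\Gamma$ at $(x,0)$.

By Euler's identity, the vector $V=\big(v,\,-r\,f_x(v)z/(Df)\big)$ lies in $\ker df$ at the point $(x,rz)$. At that point, (2.1) gives

$$\operatorname{Hess}f(V,V)=-r^{D-1}f_z(\Gamma^z(v,v))+o(|r|^{D-1})\qquad(r\to0).\tag{5.2}$$

As $D-1$ is odd, (2.2) forces $f_z(\Gamma^z(v,v))=0$ for all $z\neq0$. Since $f_z(z)=Df>0$, this implies $\Gamma^z(v,v)=0$.

Thus the tangent bundle of $\{z=0\}$ is parallel along this submanifold. Its normal bundle, identified with the trivial bundle with fiber $\mathbb R^{N+1}$, carries a $C^1$ metric. That metric is preserved by the connection

$$\nabla_ve=\partial_ve+A(v)e,\qquad A(v)e=\Gamma^z(v,e).$$

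Consider a flag with $p_j(x)=0$, a unit vector $z\in L_j$, and a section $e$ of $S_j$. At $(x,rz)$ the vector $E=(0,e)$ also lies in $\ker df$. Since $f_{zz}(e,\cdot)=0$,

$$\operatorname{Hess}f(E,E)=O(|r|^{D-1}),\qquad\operatorname{Hess}f(V,E)=r^{D-1}\big[f_{xz}(v,e)-f_z(A(v)e)\big]+o(|r|^{D-1}).$$

By (5.2), $\operatorname{Hess}f(V,V)=o(|r|^{D-1})$. The Cauchy–Schwarz inequality on $\ker df$ shows that the bracket vanishes. By (5.1), this means

$$\xi_j(\nabla e)=0\quad\text{on }\{p_j=0\}.\tag{5.3}$$

For the flags $\xi=z_a$, equation (5.3) gives $z_a\circ A=\sigma_az_a+\alpha_az_0$, with $\alpha_a=0$ for $a\le3$. The flags $\xi=z_a-z_1$ show that all the $\sigma_a$ equal a single form $\sigma$. Therefore

$$\nabla e_a=\sigma e_a\quad(a\ge1),\qquad\nabla e_0=\sigma e_0+\sum_{a\ge4}\alpha_ae_a.$$

Lemma 2.2 gives $\alpha_a=du_a$ with $u_a\in C^1(\mathbb R^k)$. For a moving flag and $e=e_0-\beta_je_1$, equation (5.3) now reads $b_j\cdot du-d\beta_j=0$. □

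**Lemma 5.2.** Suppose that (3.2) has a strong solution. Then $f$ is convex for a smooth metric on $\mathbb R^n$ that is isometric to $\mathbb H^n$. Moreover, $f\circ\Psi$ is convex in the Euclidean sense for some diffeomorphism $\Psi$ from the open unit ball onto $\mathbb R^n$.

*Proof.* Regard the solution as the vector $u=\sum_{a\ge4}u_ae_a$. Make the change of variables $\tilde z=z+z_0u(x)$, and write $\tilde f(x,\tilde z)=f(x,z)$. Put $A(v)e=z_0(e)\,\partial_vu$, $\nabla=d+A$ and $\tilde e=e+z_0(e)u$. The chain rule gives $\tilde f_{\tilde z\tilde z}(\tilde e,\tilde e)=f_{zz}(e,e)$ and

$$\tilde f_{x\tilde z}(v,\tilde e)=f_{xz}(v,e)-f_{zz}(A(v)z,e)-f_z(A(v)e).\tag{5.4}$$

For a constant flag and $e\in S$, we have $\xi(\nabla e)=0$. For a moving flag,

$$\xi_j\big(\nabla(e_0-\beta_je_1)\big)=b_j\cdot du-d\beta_j=O(|p_j|).$$

By (5.1) and Lemma 4.1(ii), the expression (5.4) is therefore $O(|p_j||e||v|)$ for every flag, whenever $z\in L_j$ is a unit vector and $e\in S_j$.

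The expression (5.4) is smooth in $z$ and linear in $e$. So, for all unit $z$, all $e$ and every flag, its absolute value is at most

$$C\big[\operatorname{dist}(e,S_j)+(\operatorname{dist}(z,L_j)+|p_j|)|e|\big]|v|,$$

locally uniformly in $x$. By Lemma 4.1(i), positivity and homogeneity, there is a continuous function $K(x)\ge1$ such that, everywhere,

$$|\tilde f_{x\tilde z}(v,\tilde e)|\le K|v|\sqrt{\tilde f\,\tilde f_{\tilde z\tilde z}(\tilde e,\tilde e)},\qquad|\tilde f_x|\le K\tilde f,\qquad\|\tilde f_{xx}\|\le K\tilde f.$$

Apply Lemma 2.3 with $\varepsilon=1/(5K)$. Identify $\mathbb H^n$ with $\mathbb R^n$ by $(\sqrt a\,q,\tilde z)\mapsto(\Phi(q),\tilde z)$. Along a unit speed geodesic, (2.3) gives $|\dot x|\le\varepsilon$, $|\ddot x|\le3\varepsilon$ and $\ddot{\tilde z}=\tilde z$. Let $\phi$ be the value of $\tilde f$ along the geodesic, and put $H=\tilde f_{\tilde z\tilde z}(\dot{\tilde z},\dot{\tilde z})\ge0$. By Euler's identity,

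$$\begin{aligned}
\ddot\phi&=H+D\phi+2\tilde f_{x\tilde z}(\dot x,\dot{\tilde z})+\tilde f_{xx}(\dot x,\dot x)+\tilde f_x(\ddot x)\\
&\ge H+D\phi-\tfrac25\sqrt{\phi H}-\tfrac45\phi\ \ge\ (D-1)\phi.
\end{aligned}\tag{5.5}$$

This proves the first assertion.

For the second, use the Klein coordinates $(\hat x,\hat z)$ on the unit ball, defined by $Y=Y_0(1,\hat x,\hat z)$. A geodesic becomes a chord with an affine parameter $s$ satisfying $\dot s=Y_0^{-2}$. Since $\ddot Y_0=Y_0$, inequality (5.5) gives

$$\frac{d^2}{ds^2}\Big(\frac\phi{Y_0}\Big)=Y_0^3(\ddot\phi-\phi)\ge0.$$

So $\tilde f/Y_0$ is convex on the ball. By homogeneity, it equals $\tilde f\big(\Phi(q),Y_0^{1-1/D}\hat z\big)$, where

$$q=\frac{(1,\hat x)}{\sqrt{1-|\hat x|^2}},\qquad Y_0=\frac1{\sqrt{1-|\hat x|^2-|\hat z|^2}}.$$

The map $\hat x\mapsto\Phi(q)$ is a diffeomorphism onto $\mathbb R^k$. For each $\hat x$, the radial map $\hat z\mapsto Y_0^{1-1/D}\hat z$ is a diffeomorphism onto $\mathbb R^{N+1}$. Composing with the inverse of the first change of variables gives $\Psi$. □

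**Theorem 5.3.** For every $P\in\mathbb Z[\tau,y_1,\dots,y_d]$ there are $n$ and $f\in\mathbb Z[\tau,X_1,\dots,X_n]$ such that the following holds for each $\tau\in\mathbb R$. The polynomial $f_\tau=f(\tau,\cdot)$ is nonnegative, and its critical points are exactly its zeros, which form a linear subspace. Moreover:

(i) If $P(\tau,\cdot)$ has no zero in $\mathbb Z^d$, then $f_\tau$ is convex for a complete smooth metric of constant curvature $-1$. It also becomes convex in the Euclidean sense after composition with a diffeomorphism from the open unit ball onto $\mathbb R^n$.

(ii) If $P(\tau,\cdot)$ has a zero in $\mathbb Z^d$, then $f_\tau$ is not quasiconvex for any $C^1$ Riemannian metric on $\mathbb R^n$, complete or not.

*Proof.* Apply Algorithm 1 to the system of Lemma 3.4. Positivity and Euler's identity show that the zero set and the critical set both equal $\{z=0\}$. Assertion (i) follows from Lemma 5.2, and (ii) follows from Lemma 5.1. □

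**Corollary 5.4.** There are fixed $n$ and $\Delta$ such that none of the following sets of integer polynomials, in $n$ variables and of degree at most $\Delta$, is recursively enumerable:

(a) those that are convex for some metric in a given class of $C^1$ metrics, provided that the class contains all complete smooth metrics of curvature $-1$;

(b) those that are quasiconvex for some metric in such a class;

(c) those that become convex after composition with a smooth diffeomorphism from a convex open set onto $\mathbb R^n$.

In particular, membership in each set is undecidable.

*Proof.* Take $P=P_0$ in Theorem 5.3. For $\tau\in\mathbb N$, the polynomial $f_\tau$ belongs to the set exactly when $\tau\notin\mathcal H$. □

**Remark 5.5.** Part (a) applies to the class of all smooth metrics, to complete smooth metrics and to Hadamard metrics. Because the sets are not recursively enumerable, no sound system of finite, mechanically checkable certificates covers all convexifiable polynomials. Thus sufficient conditions such as [4, Theorem 1.10] cannot be completed to an effective criterion. Repeating the objective gives the same conclusion for every fixed number of objectives.

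## 6. Coercive problems

The polynomials of Theorem 5.3 are not coercive. We show that coercivity restores decidability for one objective, but not for many. We use three facts of real algebraic geometry.

- First-order sentences over the ordered field $\mathbb R$ are decidable [12].
- For a nonnegative coercive polynomial $f$ and small $\epsilon>0$, the inclusion $f^{-1}(0)\subset\{f\le\epsilon\}$ is a homotopy equivalence [7]. A nonempty compact real algebraic set of dimension $s$ has nonzero mod 2 homology in degree $s$ [3, Section 11.3].
- Near an isolated zero $x^*$, a nonnegative polynomial satisfies $f(x)\ge c|x-x^*|^\nu$ for some $c>0$ and $\nu\in\mathbb N$. This is the Łojasiewicz inequality [3, Section 2.6].

**Theorem 6.1.** A coercive polynomial $f$ on $\mathbb R^n$ is convexifiable if and only if both of the following hold:

(a) $f$ has exactly one critical point $x^*$;

(b) near $x^*$, the function $f$ is convex for a metric whose entries are real polynomials of degree at most $5\nu+1$.

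Here $\nu$ is any positive integer such that $f(x)-f(x^*)\ge c|x-x^*|^\nu$ near $x^*$ for some $c>0$. Consequently, convexifiability of one coercive polynomial with rational coefficients is decidable.

*Proof.* Normalize $\min f=0$.

**Necessity.** Let $f$ be convex for a complete smooth metric $g$. Any two points are joined by a geodesic, so every critical point lies in $f^{-1}(0)$. Hence $\mathbb R^n$ deformation retracts onto $\{f\le\epsilon\}$ for every $\epsilon>0$. By the second fact above, $f^{-1}(0)$ is contractible, and therefore has dimension zero. It is a single point, which we take to be $0$. This proves (a).

We next make the convexity quantitative near $0$. There, put

$$g_1=g-f^2df^2,\qquad g_2=e^{f^4/2}g_1.$$

The standard formulas for a graph metric and for a conformal change give

$$\operatorname{Hess}_{g_1}f=\operatorname{Hess}_gf+\frac{f|df|_g^2}{1-f^2|df|_g^2}\big(f\operatorname{Hess}_gf+df^2\big)\succeq f|df|_g^2\,df^2,$$

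$$\operatorname{Hess}_{g_2}f=\operatorname{Hess}_{g_1}f+f^3\big(|df|_{g_1}^2g_1-2df^2\big).$$

Convexity along short geodesics gives $f(x)\le|df|_g\operatorname{dist}_g(x,0)$. So $|df|_{g_1}^2\ge|df|_g^2\ge2f^2$ near $0$, and consequently

$$\operatorname{Hess}_{g_2}f\succeq2f^5g_1\succeq c'|x|^{5\nu}I.\tag{6.1}$$

Replace $g_2$ by its Taylor polynomial of degree $5\nu+1$. This changes the Christoffel symbols, and hence the Hessian, by $O(|x|^{5\nu+1})$. Thus (b) holds.

**Sufficiency.** Take $x^*=0$. The derivation of (6.1) was local, so (b) yields a smooth metric near $0$ for which $\operatorname{Hess}f\succ0$ away from $0$. Keep it on a small set $\{f\le2\epsilon\}$ and extend it arbitrarily to $\mathbb R^n$.

By (a) and coercivity, the flow of $\operatorname{grad}f/|df|^2$ identifies $\mathbb R^n\setminus\{0\}$ with $\Sigma\times(0,\infty)$, where $\Sigma$ is compact and $f=t$. The metric takes the form $\ell^2dt^2+h_t$, with $\ell>0$ a function on the product. For $v$ tangent to $\Sigma$,

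$$\operatorname{Hess}f(\partial_t,\partial_t)=-\frac{\partial_t\ell}\ell,\qquad\operatorname{Hess}f(\partial_t,v)=-\frac{d\ell(v)}\ell,\qquad\operatorname{Hess}f(v,v)=\frac{\partial_th_t(v,v)}{2\ell^2}.$$

So the Hessian is positive definite exactly when

$$\partial_t\ell<0\qquad\text{and}\qquad\partial_th_t\succ\frac{2\ell}{|\partial_t\ell|}(d_\Sigma\ell)^2.\tag{6.2}$$

These inequalities hold for $t\le2\epsilon$. First redefine $\ell$ for $t\ge3\epsilon/2$ so that it remains smooth, satisfies $\partial_t\ell<0$, and is bounded below by a positive constant. Then increase $\partial_th_t$ smoothly for $t\ge\epsilon$ until the second inequality holds everywhere, and integrate in $t$.

The function $f$ is convex for the resulting metric. This metric is complete, because $f$ is proper and $|df|=1/\ell$ is bounded.

**Decidability.** Condition (a) is a first-order sentence. If it holds, a valid $\nu$ is found by testing $\nu=1,2,\dots$ in turn. Condition (b) is then a first-order sentence in the finitely many coefficients of the metric. □

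**Theorem 6.2.** There are fixed $m,n,\Delta$ and a computable sequence of maps $F_\tau:\mathbb R^n\to\mathbb R^m$, $\tau\in\mathbb N$, whose components are coercive rational polynomials of degree at most $\Delta$, such that:

(i) if $\tau\notin\mathcal H$, all components of $F_\tau$ are convex for one complete smooth flat metric;

(ii) if $\tau\in\mathcal H$, no smooth metric makes all components of $F_\tau$ convex.

In particular, convexifiability of coercive polynomial multiobjective problems is undecidable.

*Proof.* Take the systems of Lemma 3.5, with unknown $u:\mathbb R^k\to\mathbb R^N$. Use coordinates $(x,t,w)\in\mathbb R^k\times\mathbb R\times\mathbb R^N$, write $z=(t,w)$, and put

$$Q_1=1+|x|^2+t^2+|z|^4,\qquad Q_2=1+|x|^2+|w|^2+|z|^4.$$

Fix an integer $\Lambda>2\sup_{x\in B}\|x\|_1$. The objectives, with both choices of sign, are

$$\begin{aligned}
&\text{(A)}\quad Q_1\pm\Lambda\ell,&&\ell\text{ any coordinate},\\
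&\text{(B)}\quad Q_2\pm\Lambda\ell,&&\ell\in\{x_1,\dots,x_k,t\},\\
&\text{(C)}\quad Q_2^M+\delta\big[\,|p_j|^2t^2\pm(b_j\cdot w+\epsilon\beta_jt)\big],&&j=1,\dots,J.
\end{aligned}$$

We choose a large integer $M$, then a small rational $\delta>0$, and then a small rational $\epsilon>0$. All bounds in Lemma 3.5 are uniform, so these choices do not depend on $\tau$. For large $M$, all the objectives are coercive.

(i) Let $u$ be as in Lemma 3.5(ii), and let $\chi(z)$ be a compactly supported cutoff equal to $1$ for $|z|\le1$. For small $\epsilon$, the map

$$\Psi(x,t,w)=(x,t,\tilde w),\qquad\tilde w=w+\epsilon\,t\chi(z)u(x),$$

is a diffeomorphism of $\mathbb R^n$. Let $g$ be the pullback of the Euclidean metric, which is complete and flat. For an objective $f$, the chain rule gives

$$\operatorname{Hess}_gf=\partial^2f-\mathcal R,\qquad\mathcal R=\epsilon\sum_a\frac{\partial f}{\partial\tilde w_a}\,\partial^2(t\chi u_a).$$

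The form $\mathcal R$ is $O(\epsilon)$ and is supported in a fixed compact set. For $|z|<1$ it is

$$\mathcal R=\epsilon\,f_w\cdot(2\,dt\,du+t\,\partial^2u).\tag{6.3}$$

For type (A), we have $\partial^2f\succeq2(|dx|^2+dt^2+|z|^2|dw|^2)$. This dominates $\mathcal R$ for small $\epsilon$, because (6.3) involves only $dx$ and $dt$.

For the other types, put $E=|dx|^2+|dw|^2+|z|^2dt^2$. For type (B), we have $\partial^2f\succeq2E$ and $f_w=O(|z|)$ on compact sets. Thus $\mathcal R$ is bounded by $O(\epsilon)E$, and $f$ is convex for $g$.

For type (C), we have $\partial^2Q_2^M\succeq2Q_2^{M-1}E$. The Euclidean Hessian of the bracket is $2|p_j|^2dt^2\pm2\epsilon\,d\beta_j\,dt$, up to a form bounded by a polynomial times $E$. We can therefore choose $M$ and $\delta$ so that, for all $\epsilon\le1$,

$$\partial^2f\succeq Q_2^{M-1}E+2\delta|p_j|^2dt^2\pm2\delta\epsilon\,d\beta_j\,dt.$$

If $|z|\ge1$, then $E\succeq I$, and the first term dominates both the last term and $\mathcal R$. If $|z|<1$, then $f_w=\pm\delta b_j+O(|z|)$ for $x\in B$, and (6.3) gives

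$$\operatorname{Hess}_gf\succeq\tfrac12Q_2^{M-1}E+2\delta|p_j|^2dt^2\pm2\delta\epsilon\,(d\beta_j-b_j\cdot du)\,dt.$$

The last term is at most $2\delta\epsilon C(1+|x|)^C|p_j||dx||dt|$ in absolute value. For large $M$ and small $\epsilon$, the first two terms dominate it. This proves (i).

(ii) Suppose that a smooth metric makes all the objectives convex. We work at points $(x,0)$ with $x\in B$.

Let $e=\partial_{w_a}$ and let $f$ be of type (A). Then $\partial^2f(e,\cdot)=0$, so

$$\operatorname{Hess}f(e,\cdot)=-df(\Gamma(e,\cdot)),\qquad df=2x\cdot dx\pm\Lambda\,d\ell.$$

Convexity of all these objectives gives $\Lambda\|\Gamma(e,e)\|_\infty\le2\|x\|_1\|\Gamma(e,e)\|_\infty$, and hence $\Gamma(e,e)=0$. So $e$ is a null vector of each of these semidefinite Hessians. Their differentials span the cotangent space, so $\Gamma(e,\cdot)=0$.

The same argument, with $e=\partial_t$ and type (B), shows that $\Gamma(\partial_t,\cdot)$ has only $w$-components. Along $B\times\{0\}$ we therefore have

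$$\nabla\partial_{w_a}=0,\qquad\nabla\partial_t=\sum_a\alpha_a\partial_{w_a}.$$

By Lemma 2.2, $\alpha=du$ for a smooth map $u$ on $B$.

Finally, where $p_j(x)=0$, the two objectives $f^\pm$ of type (C) satisfy

$$\operatorname{Hess}f^\pm(\partial_t,\cdot)=\pm\delta\big[\epsilon\,d\beta_j-b_j\cdot\Gamma^w(\partial_t,\cdot)\big].$$

Their values at $(\partial_t,\partial_t)$ are opposite and nonnegative, so both are zero. By semidefiniteness the bracket vanishes, which gives $b_j\cdot du=\epsilon\,d\beta_j$. Thus $u/\epsilon$ is a smooth solution on $B$, and Lemma 3.5(i) shows that $\tau\notin\mathcal H$. □

**Remark 6.3.** The two negative results use different obstructions. In Theorem 5.3 the obstruction is a closed curve, and it excludes even $C^1$ metrics. In Theorem 6.2 it is a Taylor coefficient whose order depends on $\tau$, and we exclude only smooth metrics.

We close with two examples.

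**Example 6.4.** Take $d=1$ and $P=y_1-\tau$ in Theorem 5.3. The resulting family $f_\tau$ is polynomial in $\tau$, and $f_\tau$ is convexifiable exactly when $\tau$ is not an integer. Hence, in this dimension and degree, the convexifiable polynomials do not form a semialgebraic set. No finite combination of polynomial inequalities in the coefficients describes them, even with quantified auxiliary variables.

**Example 6.5.** The Rosenbrock function $100(x_2-x_1^2)^2+(1-x_1)^2$ is coercive and has one critical point, at which its Hessian is positive definite. Condition (b) of Theorem 6.1 holds with the Euclidean metric, so the theorem recovers the known fact that this function is convexifiable [13].

The polynomial $f=x_1^4-x_1^2x_2^2+x_2^4$ is also coercive and has one critical point. However, for every smooth metric, (2.1) gives $\operatorname{Hess}f(\partial_2,\partial_2)=-2r^2+O(r^3)$ at $(r,0)$. So $f$ is not convexifiable, and condition (b) cannot be omitted.
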